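\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathbb{P}_t}
\newcommand{\kE}{\mathcal{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sinc}{sinc}

\title{On the least expected number of real roots of random polynomials\\
whose variance polynomial has few non-real zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $\sum_{k=0}^n a_k\xi_kx^k$, where the $\xi_k$ are independent standard normal variables and $a_0a_n\neq0$. For several such polynomials from evolutionary game theory, the variance polynomial $\sum a_k^2z^k$ has only real zeros, and this forces at least $\sqrt n$ real roots on average. We determine how far this hypothesis can be relaxed. If $m$ non-real zeros are allowed, the infimum of the expected number of real roots is asymptotic to $\sqrt n$ if and only if $m=o(\sqrt n)$. It is asymptotic to $\frac nm\log\frac{m^2}{n}$ when $m/\sqrt n\to\infty$ and $m/n\to0$, and it has order $\log n$ when $m/n$ stays away from $0$ and $1$. We also show that a zero-free sector $|\arg z|<\delta\le\pi$ forces at least $\sqrt{n\delta/\pi}$ real roots on average, and we find all cases of equality.
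\end{abstract}

\section{Introduction}
\subsection{Motivation from evolutionary game theory and the geometry of polynomials}
Let
\begin{equation}\label{eq:p}
p_n(x)=\sum_{k=0}^n a_k\xi_kx^k,\qquad a_0a_n\ne0,
\end{equation}
where the weights $a_k$ are real and the $\xi_k$ are independent standard normal variables. Write $N_n$ for the number of real roots of $p_n$. The variance of $p_n(x)$ is
\[
M_n(x)=Q_n(x^2),\qquad\text{where}\quad Q_n(z)=\sum_{k=0}^na_k^2z^k .
\]
We call $Q_n$ the \emph{variance polynomial}.

Such polynomials describe random games with $n+1$ players and two strategies. Suppose that, against $k$ opponents who use the first strategy, the payoff difference between the two strategies is $a_k\xi_k/\binom nk$. A frequency $y\in(0,1)$ is then an equilibrium of the replicator dynamics exactly when $p_n(y/(1-y))=0$. The game therefore has $\frac12\E N_n$ internal equilibria on average. Identically distributed payoff differences correspond to $a_k=\binom nk$.

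Can, Duong and Pham \cite{CDP} studied two extensions of this case:
\begin{enumerate}
\item[(i)] $a_k=\binom nk^\gamma$ with $\gamma>0$, for which they obtained $\E N_n\sim\sqrt{2\gamma n}$;
\item[(ii)] $a_k^2=\binom{n+\alpha}{n-k}\binom{n+\beta}{k}$ with $\alpha,\beta>-1$, for which they obtained $\E N_n\sim\sqrt{2n}$.
\end{enumerate}
Their estimates for finite $n$ are confined to class (ii). There $Q_n$ is a transformed Jacobi polynomial, so its zeros are real and the squared Kac--Rice density is a sum of $n$ positive terms. The link with orthogonal polynomials first appeared, in the Legendre case, in \cite{DH16}. Duong and Han \cite[Theorem 4.1]{DH} later isolated the mechanism. They proved, for weights with $a_k=a_{n-k}$, that
\begin{equation}\label{eq:known}
Q_n\text{ has only real zeros}\quad\Longrightarrow\quad \E N_n\ge\sqrt n .
\end{equation}
Equality holds for the elliptic polynomials, where $Q_n=(1+z)^n$. In contrast, the Kac polynomials have $Q_n=1+z+\dots+z^n$, with at most one real zero, and $\E N_n\sim\frac2\pi\log n$; see \cite{EK}.

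The hypothesis of \eqref{eq:known} is easily lost. Kabluchko and Marynych \cite{KM} recently showed that in class (i) it holds for all $n$ if and only if $\gamma=\frac12$ or $\gamma\ge1$. Moreover, non-real zeros cannot simply be discarded: the factor of $Q_n$ that carries them may have negative coefficients and may cancel the contribution of the real zeros. This leads to the question studied here: \emph{how many real roots are guaranteed if all but $m$ zeros of the variance polynomial are real?}

Weights that give growth between $\log n$ and $\sqrt n$ are known \cite{SM,MO}, but those works do not constrain the zeros of $Q_n$. We know of no earlier answer to the question for $m>0$.

\subsection{Main results}
All random polynomials below have the form \eqref{eq:p} with $n\ge2$, and zeros are counted with multiplicity. No symmetry of the weights is assumed.

\begin{theorem}[Lower bounds in every degree]\label{thm:finite}
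Suppose that $Q_n$ has $m$ non-real zeros.
\begin{enumerate}
\item[(1)] (few non-real zeros) $\displaystyle \E N_n\ge\sqrt{n-m}-\frac{8m}{\pi}$.
\item[(2)] (a proportion of real zeros) $\displaystyle \E N_n\ge c\,\frac{n-m}{n}\log n$, where $c>0$ is absolute.
\item[(3)] (a zero-free sector) If $0<\delta\le\pi$ and $Q_n$ has no zero with $|\arg z|<\delta$, then
\[
\E N_n\ge\sqrt{n\delta/\pi}.
\]
Equality holds if and only if $k=\pi/\delta$ is an integer dividing $n$ and $Q_n(z)=a(1+bz^k)^{n/k}$ for some $a,b>0$.
\end{enumerate}
\end{theorem}

Each of parts (1) and (3) contains \eqref{eq:known}. Our main result concerns the best possible bound in terms of $n$ and $m$. For integers $0\le m\le n$, this is
\[
\kE(n,m)=\inf\{\E N_n:\ Q_n\text{ has at most $m$ non-real zeros}\}.
\]
It is non-increasing in $m$, and the elliptic polynomials show that $\kE(n,m)\le\sqrt n$.

\begin{theorem}[Asymptotics of the optimal bound]\label{thm:main}
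In (1) and (2), let $m=m(n)$ and $n\to\infty$.
\begin{enumerate}
\item[(1)] (threshold) $\kE(n,m)\sim\sqrt n$ if and only if $m=o(\sqrt n)$.
\item[(2)] (beyond the threshold) If $m/\sqrt n\to\infty$ and $m/n\to0$, then
\begin{equation}\label{eq:main}
\kE(n,m)=(1+o(1))\,\frac nm\log\frac{m^2}{n}.
\end{equation}
\item[(3)] (uniform order) Fix $\kappa\in(0,1)$. For all $n\ge2$ and $0\le m\le\kappa n$,
\[
\kE(n,m)\asymp\frac{n}{m+\sqrt n}\log\Big(2+\frac{m^2}{n}\Big),
\]
with implied constants that depend only on $\kappa$.
\end{enumerate}
\end{theorem}

For instance, if $m\sim n^{s}$ with $\frac12<s<1$, then $\kE(n,m)\sim(2s-1)n^{1-s}\log n$.

All the upper bounds come from examples in which $(1+z)^{n-m}$ divides $Q_n$. Thus a variance polynomial can share $99\%$ of its zeros with the elliptic one and still give only $O(\log n)$ real roots on average. On the other hand, $1\%$ of real zeros already force order $\log n$. In particular, the limiting zero distribution of $Q_n$ does not determine the growth exponent of $\E N_n$. After division by two, all these bounds apply to the expected number of internal equilibria of the games above.

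\subsection{Organization of the paper}
Section \ref{sec:KR} relates the Kac--Rice integral to the modulus of the variance polynomial at complex points. Theorem \ref{thm:finite} is proved in Section \ref{sec:finite}. Section \ref{sec:lower} gives the lower bound in \eqref{eq:main}. Section \ref{sec:upper} constructs the matching examples and finishes the proof of Theorem \ref{thm:main}. Section \ref{sec:summary} lists what remains open, and the Appendix contains the proofs of three technical statements.

\section{Kac--Rice formula}\label{sec:KR}
From now on we write $M=M_n$ and $Q=Q_n$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on a parameter $\eta$ once it has been fixed.

Let $F(z)=\sum f_kz^k$ be either $M$ or $Q$. For $t\in\R$, let $X$ have the law $\Pt(X=k)=f_ke^{kt}/F(e^t)$. Put
\[
U_F(t)=\log F(e^t),\qquad \ell_F(I)=\int_I\sqrt{U_F''(t)}\,dt .
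\]
Then $U_F'=\E_tX$ and $U_F''=\var_tX>0$. The Kac--Rice formula (see \cite{EK} or \cite[Section 2]{CDP}) states that
\[
\E N_n=\frac1\pi\int_\R\Big(\frac1{4x}\Big(\frac{xM'(x)}{M(x)}\Big)'\Big)^{1/2}dx .
\]
Substituting $x=\pm e^t$ and using $U_M(t)=U_Q(2t)$, we get
\begin{equation}\label{eq:KR}
\pi\,\E N_n=\ell_M(\R)=\ell_Q(\R).
\end{equation}

As in \cite{EK}, these integrals are lengths. The curve $\mathbf v(t)=(\sqrt{\Pt(X=k)})_k$ lies on the unit sphere and has speed $\frac12\sqrt{U_F''}$. Its limits at $\pm\infty$ are orthogonal, so $\E N_n\ge1$. Also $\langle\mathbf v(a),\mathbf v(b)\rangle=F(e^{(a+b)/2})/\sqrt{F(e^a)F(e^b)}$. Since spherical distance is at most arc length,
\begin{equation}\label{eq:chord}
\frac{U_F(a)+U_F(b)}2-U_F\Big(\frac{a+b}2\Big)\le-\log\cos\frac{\ell_F([a,b])}2
\qquad\text{if }\ell_F([a,b])<\pi .
\end{equation}
So $U_F$ is nearly affine on an interval that contributes less than one expected root. The next lemma, proved in the Appendix, transfers this information to complex points. Let
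\[
h_F(t,\theta)=\log F(e^t)-\log|F(e^{t+i\theta})|\in[0,\infty].
\]

\begin{lemma}\label{lem:strip}
Fix $0<\eta<\frac12$. Let $I$ be a compact interval with $\ell_F(I)\le(1-\eta)\pi$, and let $I'$ be the concentric interval of length $(1-2\eta)|I|$. Then for every $\theta>0$,
\[
\int_{I'}h_F(t,\theta)\,dt\le C\,\ell_F(I)\,|I|\,e^{\pi\theta/|I|}.
\]
\end{lemma}

We apply the lemma to the following \emph{$(\eta,w_0)$-partition} for $F$. Starting at $0$ and moving in both directions, cut $\R$ into consecutive intervals $I$, each as long as possible subject to $|I|\le w_0$ and $\ell_F(I)\le(1-\eta)\pi$. Call $I$ \emph{short} if $|I|<w_0$. A short interval has $\ell_F(I)=(1-\eta)\pi$, so the number $K$ of short intervals satisfies
\begin{equation}\label{eq:K}
(1-\eta)K\le\E N_n .
\end{equation}
In particular, the intervals cover $\R$.

\section{Finite-degree estimates}\label{sec:finite}
The real zeros of $Q$ are negative. Denote them by $-\rho_1^2,\dots,-\rho_r^2$ with $\rho_j>0$, and write
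\[
M(x)=S(x)\prod_{j=1}^r(x^2+\rho_j^2),\qquad \chi_j(t)=\cosh(t-\log\rho_j),\qquad
V=\sum_{j=1}^r\chi_j^{-2},\qquad Z=\sum_{j=1}^r\chi_j^{-1}.
\]
Then $V$ is the contribution of the real zeros to $U_M''$, and
\begin{equation}\label{eq:V}
\int_\R V=2r,\qquad\int_\R Z=\pi r,\qquad|V'|\le2V .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}(1)]
We may assume that $r=n-m\ge1$. The Cauchy--Schwarz inequality gives $\sqrt V\ge Z/\sqrt r$, so $\int\sqrt V\ge\pi\sqrt r$. If $\zeta$ is a non-real zero of $Q$ and $|\zeta|=e^{2s}$, then
\[
\Big|\frac{d^2}{dt^2}\log|e^{2t}-\zeta|\Big|\le\frac{4|\zeta|e^{2t}}{|e^{2t}-\zeta|^2}\le\frac1{\sinh^2(t-s)} .
\]
Let $s_1,\dots,s_m$ be these values of $s$. Since $\sqrt{(1-u)_+}\ge1-\min(1,u)$ for $u\ge0$,
\[
\sqrt{U_M''(t)}\ge\sqrt{V(t)}-\sum_{j=1}^m\sqrt{V(t)}\,\min\Big(1,\frac1{V(t)\sinh^2(t-s_j)}\Big).
\]
In the $j$th term substitute $u=\int_{s_j}^t\sqrt V$. By \eqref{eq:V},
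\[
|u|\le\sqrt{V(t)}\,(e^{|t-s_j|}-1)\le2\sqrt{V(t)}\sinh|t-s_j| .
\]
The integral of that term is therefore at most $\int_\R\min(1,4u^{-2})\,du=8$. Now use \eqref{eq:KR}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}(2)]
Take the $(\frac14,w_0)$-partition for $Q$ with $w_0=2\pi^2/\log n$, and put $R=(K+3)w_0$. For each $j\in\mathbb Z$, the interval $[jR,(j+1)R]$ contains an interval $I_j$ of the partition that is not short. Lemma \ref{lem:strip} provides $t_j\in I_j$ with $h_Q(t_j,\pi)\le C\ell_Q(I_j)\sqrt n$. The entire function
\[
g_j(\zeta)=Q(-e^\zeta)\exp\big(-U_Q(t_j)-U_Q'(t_j)(\zeta-t_j)\big)
\]
satisfies
\[
\log|g_j(t_j)|=-h_Q(t_j,\pi),\qquad
\max_{|\zeta-t_j|\le2R}\log|g_j(\zeta)|\le2R\int_{t_j-2R}^{t_j+2R}U_Q''.
\]
By Jensen's formula, the number of zeros of $Q$ of the form $-e^t$ with $t\in[jR,(j+1)R]$ is at most
\[
\frac1{\log2}\Big(2R\int_{t_j-2R}^{t_j+2R}U_Q''+C\ell_Q(I_j)\sqrt n\Big).
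\]
The ranges of integration have bounded overlap, and $\int_\R U_Q''=n$. Summing over $j$ gives $n-m\le C(Rn+\sqrt n\,\E N_n)$. Finally, \eqref{eq:K} and $\E N_n\ge1$ give $R\le C\,\E N_n/\log n$. Hence $n-m\le Cn\,\E N_n/\log n$.
\end{proof}

The next proof begins with a reflection argument of the kind used by Michelen and Sahasrabudhe \cite[Lemma 4.1]{MS}. A similar monotonicity appears in \cite[Section 2]{BE}.

\begin{proof}[Proof of Theorem \ref{thm:finite}(3)]
Let $0<\theta<\delta$. The rational function $Q(e^{-2i\theta}z)/Q(z)$ is bounded on the sector $0\le\arg z\le\theta$. Its modulus is at most $1$ on the ray $\arg z=0$ and equals $1$ on the ray $\arg z=\theta$. By the maximum principle it is at most $1$ in the sector. Hence
\[
|Q(e^{t+i(\theta+u)})|\le|Q(e^{t+i(\theta-u)})|\qquad(0<u<\theta),
\]
and so $\partial_\theta\log|Q(e^{t+i\theta})|\le0$.

This means that $\mu(\zeta)=e^\zeta Q'(e^\zeta)/Q(e^\zeta)$ has non-negative imaginary part for $0<\operatorname{Im}\zeta<\delta$. The imaginary part is in fact positive, since $\mu$ is not constant. On the real axis $\mu=U_Q'$ increases from $0$ to $n$. By conjugate symmetry, $\log\frac{\mu}{n-\mu}$ therefore maps the strip $|\operatorname{Im}\zeta|<\delta$ holomorphically into the strip $|\operatorname{Im}\zeta|<\pi$, and it is real on $\R$. The Schwarz--Pick lemma yields
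\begin{equation}\label{eq:SP}
\frac{n\mu'(t)}{\mu(t)(n-\mu(t))}\le\frac\pi\delta\qquad(t\in\R).
\end{equation}
Consequently,
\[
\pi\,\E N_n=\int_\R\frac{\mu'(t)}{\sqrt{\mu'(t)}}\,dt
\ge\sqrt{\frac{n\delta}\pi}\int_0^n\frac{du}{\sqrt{u(n-u)}}=\pi\sqrt{\frac{n\delta}{\pi}} .
\]

Equality holds exactly when \eqref{eq:SP} is an identity. After two integrations, this says that $Q(z)=a(1+bz^k)^{n/k}$ for $z>0$, with $k=\pi/\delta$ and $a,b>0$. The order of vanishing of $Q(z)-Q(0)$ at $0$ shows that $k$ is an integer. Comparing multiplicities in $Q^k=a^k(1+bz^k)^n$ shows that $k$ divides $n$.
\end{proof}

\section{Asymptotic behaviour of $\kE(n,m)$: the lower bound}\label{sec:lower}
\noindent\textbf{Strategy of the proof.}
If $\E N_n$ is small, the intervals of the partition are long. By Lemma \ref{lem:strip}, $|M(e^{t+i\theta})|$ then stays close to $M(e^t)$, on a logarithmic scale, for a wide range of $\theta$. The factors $x^2+\rho_j^2$ lose modulus as $\theta$ grows, so $S$ has to compensate. The next lemma limits this compensation in terms of $m$. The function $W$ in it does not depend on $\theta$, which allows us to use a different angle on each interval.

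\begin{lemma}\label{lem:key}
Suppose that $Q$ has at most $m$ non-real zeros, and let $0<y<\pi/4$. There is a function $W\ge0$ with $\int_\R W\le\pi my$ such that, for all $t\in\R$ and $0<\theta<\pi/4$,
\[
\frac{h_M(t,\theta+y)+W(t)}{\sin y}\ge\cos y\,\sin\theta\,\cos\theta\;V(t)-\frac{\theta^2}2Z(t).
\]
\end{lemma}

\begin{proof}
We use repeatedly the identity
\begin{equation}\label{eq:dist}
|e^{t+iy}-e^{s+i\psi}|^2=2e^{t+s}\big(\cosh(t-s)-\cos(y-\psi)\big).
\end{equation}
The zeros of $S$ form at most $m$ pairs $\pm e^{s+i\varphi}$ with $0<\varphi<\pi$. Obtain $S^*$ from $S$ by replacing each zero in the upper half-plane by its conjugate. Then $|S^*|=S$ on $\R$. Define
\[
W(t)=\log|S^*(e^{t+iy})|-\log S(e^t).
\]
With $\chi=\cosh(t-s)$, one pair of zeros contributes to $W$ the amount
\[
\frac12\log\frac{(\chi-\cos(\varphi+y))(\chi-\cos(\pi-\varphi+y))}{\chi^2-\cos^2\varphi}
=\frac12\log\Big(1+\frac{2\chi\sin\varphi\sin y+\sin^2y}{\chi^2-\cos^2\varphi}\Big)\ge0 .
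\]
Recall that $\int_\R\frac{\sin\psi}{\cosh t-\cos\psi}\,dt=2(\pi-\psi)$ for $0<\psi<2\pi$. The integral over $t$ of this contribution thus has $y$-derivative $(\pi-\varphi-y)+(\varphi-y)$, so it equals $\pi y-y^2$. This proves the stated properties of $W$.

Now consider the rational function
\[
\Phi(x)=\frac{M(e^{i\theta}x)}{S^*(x)\prod_{j}(x+i\rho_j)^2}\;\prod_{j=1}^r\frac{x+ie^{i\theta}\rho_j}{x-ie^{-i\theta}\rho_j}.
\]
The factors $x-ie^{-i\theta}\rho_j$ cancel against $M(e^{i\theta}x)$. Hence $\Phi$ has no poles in the closed upper half-plane, and it is bounded at infinity. For real $x$ we have $|\Phi(x)|=|M(e^{i\theta}x)|/M(x)\le1$. Therefore $|\Phi(e^{t+iy})|\le1$. By \eqref{eq:dist}, this reads
\[
h_M(t,\theta+y)+W(t)\ge\sum_{j=1}^r\Big[\frac12\log\frac{\chi_j-\sin(\theta-y)}{\chi_j-\sin(\theta+y)}-\log\Big(1+\frac{\sin y}{\chi_j}\Big)\Big].
\]
Since $\frac12\log\frac{A+B}{A-B}\ge\frac BA$ for $0\le B<A$, the $j$th summand is at least
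\[
\sin y\Big(\frac{\cos\theta}{\chi_j-\sin\theta\cos y}-\frac1{\chi_j}\Big)
\ge\sin y\Big(\frac{\cos y\sin\theta\cos\theta}{\chi_j^2}-\frac{1-\cos\theta}{\chi_j}\Big).
\]
It remains to use $1-\cos\theta\le\theta^2/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Put $\varepsilon=m/n$ and $L=\log(m^2/n)$, so that $\varepsilon\to0$ and $L\to\infty$. Let $Q$ have at most $m$ non-real zeros. We may assume that $\E N_n\le L/\varepsilon$. All estimates below are uniform in $Q$.

Fix $0<\eta<\frac1{10}$, and choose $B$ with $\int_{-B}^B dt/\cosh t\ge(1-\eta)\pi$. Set
\[
y=\eta\varepsilon,\qquad w_0=\frac{2B\varepsilon}{\eta L},\qquad T=(1-\eta)L .
\]
Take the $(\eta,w_0)$-partition for $M$. Let $w(t)$ be the length of the interval containing $t$. For each interval $I$ put $\theta_I=T|I|/\pi$, and note that $\theta_I\le C\varepsilon$.

If $\theta_I>y$, apply Lemma \ref{lem:key} with $\theta=\theta_I-y$, integrate over $I'$, and use Lemma \ref{lem:strip}. By \eqref{eq:V}, $\int_{I'}V\ge(1-2\eta)e^{-2w_0}\int_IV$. For large $n$ we obtain
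\[
(1-3\eta)(\theta_I-y)\int_IV\le\frac1{\sin y}\Big(\int_IW+C\ell_M(I)\,w_0e^T\Big)+C\varepsilon^2\int_IZ .
\]
This inequality is trivial if $\theta_I\le y$, so we may sum it over all $I$. We have
\[
y\int_\R V\le2\eta m,\qquad \varepsilon^2\int_\R Z\le\pi\varepsilon m,\qquad
\frac{\ell_M(\R)\,w_0e^T}{\sin y}\le\frac{Ce^T}{\varepsilon}=Cme^{-\eta L}.
\]
It follows that
\begin{equation}\label{eq:wV}
(1-3\eta)\frac T\pi\int_\R wV\le(\pi+2\eta+o(1))\,m .
\end{equation}

On any interval of length $2B$, the integral of $1/w$ is at most $K+2B/w_0=K+\eta L/\varepsilon$. The Cauchy--Schwarz inequality on $|t-\log\rho_j|\le B$ therefore gives
\[
\int_\R\frac{w}{\chi_j^2}\ge\frac{(1-\eta)^2\pi^2}{K+\eta L/\varepsilon}\qquad(1\le j\le r).
\]
Sum over $j$, use $r\ge(1-\varepsilon)n$, and compare with \eqref{eq:wV}. The result is
\[
K\ge\Big(\frac{(1-3\eta)(1-\eta)^3\pi}{\pi+2\eta}-\eta-o(1)\Big)\frac L\varepsilon .
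\]
Since $\eta$ is arbitrary, \eqref{eq:K} shows that $\kE(n,m)\ge(1-o(1))L/\varepsilon$.
\end{proof}

\section{Asymptotic behaviour of $\kE(n,m)$: the construction}\label{sec:upper}
\noindent\textbf{Strategy of the proof.}
We modify the elliptic weights by taking
\begin{equation}\label{eq:ansatz}
a_k^2=\binom nkq(k),
\end{equation}
where $q$ is a polynomial of degree at most $m$ that is non-negative on $\{0,\dots,n\}$ and positive at $0$ and $n$. Then $Q=q(z\frac d{dz})(1+z)^n$ is divisible by $(1+z)^{n-m}$, so it has at most $m$ non-real zeros. We choose $q$ to be a sum of narrow peaks. As $t$ increases, the law $\Pt$ passes from each peak to the next, and each passage costs about one expected root. The task is to use as few peaks as the degree allows.

In this section $\Pt$ refers to $F=Q$. For $0\le x\le n$ put
\begin{equation}\label{eq:phi}
\phi(x)=\arccos\Big(1-\frac{2x}n\Big),\qquad\text{so that}\qquad x=n\sin^2\frac\phi2,\quad dx=\frac n2\sin\phi\,d\phi .
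\end{equation}
An even trigonometric polynomial of degree at most $m$ in $\phi$ is an algebraic polynomial of degree at most $m$ in $x$.

\subsection{The upper bound in \eqref{eq:main}}
The shape of a peak comes from the following lemma, proved in the Appendix. Products of the functions $\sinc u=\frac{\sin u}u$ were used for this purpose by Ingham \cite{In}, and the order of the degree needed for a prescribed decay is known from Ivanov and Totik \cite{IT}. We include a proof because we need the constant $2/\pi$.

\begin{lemma}\label{lem:fast}
Fix $0<\eta<1$. For every $T\ge1$ there is a characteristic function $f:\R\to[0,1]$ of a law supported in $[-\tau,\tau]$, such that
\[
\tau\le\frac2\pi(1+\eta)\log T+C\qquad\text{and}\qquad f(x)\le Ce^{-\min(|x|,T)}\quad(x\in\R).
\]
\end{lemma}

Assume that $m/\sqrt n\to\infty$ and $m/n\to0$, and let $n$ be large. Fix $0<\eta<\frac1{10}$ and set
\[
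L=\log\frac{m^2}n,\qquad\Delta=(1-4\eta)\frac{\pi m}{nL},\qquad\lambda=(1+\eta)\frac{n\Delta}2 .
\]
Since $n\Delta^2\asymp e^L/L^2$, we have
\begin{equation}\label{eq:scales}
\Delta\to0,\qquad\frac{n\Delta}m\asymp\frac1L,\qquad L\le n\Delta^2\le e^L,\qquad m\Delta\to\infty .
\end{equation}

\emph{Positions of the peaks.}
Divide $[\sqrt\Delta,\pi-\sqrt\Delta]$ into equal parts of length $(1+o(1))\Delta$. Divide each of the two remaining pieces of $[0,\pi]$ into equal parts of length $(1+o(1))\Delta/10$. Then move every division point to the nearest of $\phi(0),\dots,\phi(n)$. Each point moves by $O(n^{-1/2})=o(\Delta)$. This produces integers
\[
0=k_0<k_1<\dots<k_J=n,\qquad J\sim\pi/\Delta,
\]
with angles $\phi_j=\phi(k_j)$. Put $d(k)=\min_j|\phi(k)-\phi_j|$, so that $d(k)\le\Delta$.

\emph{The polynomial $q$.}
Take $f$ from Lemma \ref{lem:fast} with $T=\lambda\Delta\in[1,e^L]$, and let
\[
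G(x)=f(\lambda x)\sinc^4(\eta mx/4).
\]
This is the characteristic function of a law supported in $[-m,m]$, because
\[
\lambda\tau+\eta m\le\big((1+\eta)^2(1-4\eta)+\eta+o(1)\big)m\le m .
\]
In particular $G(0)=1$ and $G(x)\ge1-m^2x^2/2$. Moreover,
\[
0\le G(x)\le Ce^{-\lambda\min(|x|,\Delta)}(1+m|x|)^{-4}.
\]
Let $\mathcal A$ be the set $\{\pm\phi_0,\dots,\pm\phi_J\}+2\pi\mathbb Z$, and define
\[
q(x)=\sum_{\alpha\in\mathcal A}G(\phi(x)-\alpha).
\]
As a function of $\phi$, this sum is continuous, even and $2\pi$-periodic, and its Fourier coefficients vanish outside $[-m,m]$. So $q$ is a polynomial of degree at most $m$, it is non-negative on $[0,n]$, and
\begin{equation}\label{eq:qlow}
q(k_j)\ge1,\qquad q(k)\ge\tfrac12\quad\text{if }d(k)\le1/m .
\end{equation}
The points of $\mathcal A$ are $c\Delta$-separated, and $1+md(k)\le2m\Delta$. Hence
\begin{equation}\label{eq:qup}
q(k)\le Ce^{-\lambda d(k)}\sum_{l\ge0}(1+md(k)+lcm\Delta)^{-4}\le Ce^{-\lambda d(k)}(1+md(k))^{-4}.
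\end{equation}
We define the weights by \eqref{eq:ansatz}.

Extend $b(k)=\log\binom nk$ to $[0,n]$ by the Gamma function, and put $t_j=-b'(k_j)$. The function $b$ is strictly concave, so
\[
-H_n=t_0<t_1<\dots<t_J=H_n,\qquad\text{where } H_n=\sum_{l=1}^n\frac1l .
\]
The next proposition, proved in the Appendix, says that for $t_{j-1}\le t\le t_j$ the variable $X$ stays near the two peaks $k_{j-1}$ and $k_j$.

\begin{proposition}\label{prop:conc}
Let $1\le j\le J$, $t\in[t_{j-1},t_j]$ and $D(k)=\min(|k-k_{j-1}|,|k-k_j|)$. Then
\[
\big(\E_tD(X)^2\big)^{1/2}\le
\begin{cases}
\dfrac{C}{L\,(t_j-t_{j-1})}&\text{if }1<j<J,\\[2mm]
C&\text{if }j\in\{1,J\}.
\end{cases}
\]
\end{proposition}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
Fix $j$. Let $Y$ be the indicator of $\{X>(k_{j-1}+k_j)/2\}$, and let $P(t)=\E_tY\in(0,1)$. Then $P'=\operatorname{cov}_t(X,Y)\ge0$. Conditioning on $Y$ gives
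\[
U_Q''=\var_t\big(\E_t[X|Y]\big)+\E_t\var_t(X|Y)\le\frac{(P')^2}{P(1-P)}+\E_tD(X)^2 .
\]
Take square roots and integrate. Since $\int_0^1(u(1-u))^{-1/2}du=\pi$, Proposition \ref{prop:conc} yields
\[
\ell_Q([t_{j-1},t_j])\le
\begin{cases}\pi+C/L&\text{if }1<j<J,\\ C\log n&\text{if }j\in\{1,J\}.\end{cases}
\]
For $t\le t_0$ we have $ne^t\le1$. As $q(0)\ge1$ and $q(k)\le C$,
\[
U_Q''(t)\le\E_tX^2\le C\sum_{k\ge1}\frac{k^2(ne^t)^k}{k!}\le Cne^t .
\]
So $\ell_Q((-\infty,t_0])\le C$. The same argument for $n-X$ gives $\ell_Q([t_J,\infty))\le C$. By \eqref{eq:KR},
\[
\E N_n\le\Big(1+\frac CL\Big)J+C\log n=\frac{1+o(1)}{1-4\eta}\cdot\frac{nL}m ,
\]
where we used $\log n=L+2\log(n/m)=o(nL/m)$. Letting $\eta\to0$ completes the proof of Theorem \ref{thm:main}(2).
\end{proof}

\subsection{The threshold and the uniform order}
\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
If $m=o(\sqrt n)$, use Theorem \ref{thm:finite}(1) and $\kE(n,m)\le\sqrt n$.

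Otherwise there is $\nu>0$ such that $m\ge m_0:=\lfloor\nu\sqrt n\rfloor$ for infinitely many $n$. Take $q(k)=2+\cos(m_0\phi(k))$ in \eqref{eq:ansatz}, and write $e^t=\tan^2(\psi/2)$ with $0<\psi<\pi$. Then $\Pt$ is the law of $\tilde X\sim\mathrm{Bin}(n,\sin^2(\psi/2))$ reweighted by $q$. Formula \eqref{eq:KR} becomes
\[
\frac{\E N_n}{\sqrt n}=\frac1\pi\int_0^\pi\sqrt{\mathcal V_n(\psi)}\,d\psi,\qquad\text{where }\mathcal V_n(\psi)=\frac{\var_tX}{\var\tilde X}.
\]
Since $1\le q\le3$, we have $\mathcal V_n\le3$.

Fix $\psi$, and let $\tilde Y$ be $\tilde X$ normalized to mean $0$ and variance $1$. Then $\tilde Y$ is asymptotically standard normal and has bounded fourth moment. By \eqref{eq:phi} and Taylor's formula, $m_0(\phi(\tilde X)-\psi)-\nu\tilde Y\to0$ in probability. Hence $\mathcal V_n(\psi)-\mathcal V(m_0\psi)\to0$, where $\mathcal V(\alpha)$ is the variance of the density proportional to $(2+\cos(\alpha+\nu u))e^{-u^2/2}$. The moment generating function of this density is proportional to $e^{s^2/2}(2+e^{-\nu^2/2}\cos(\alpha+\nu s))$, so
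\[
\mathcal V(\alpha)=1+\nu^2\frac{d^2}{d\alpha^2}\log\big(2+e^{-\nu^2/2}\cos\alpha\big).
\]
This periodic function is not constant and has mean $1$. Dominated convergence and the strict concavity of the square root give
\[
\lim_{n\to\infty}\frac{\E N_n}{\sqrt n}=\frac1{2\pi}\int_0^{2\pi}\sqrt{\mathcal V(\alpha)}\,d\alpha<1 .
\]
Thus $\kE(n,m)/\sqrt n$ does not tend to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Part (2) holds along every admissible sequence $(n,m)$. So there is an absolute constant $A\ge2$ such that $\kE(n,m)$ is within a factor $2$ of $\frac nm\log\frac{m^2}n$ whenever $A\sqrt n\le m\le n/A$. Let $n$ be large. For $m<A\sqrt n$, monotonicity gives
\[
c\sqrt n\le\kE(n,\lceil A\sqrt n\,\rceil)\le\kE(n,m)\le\sqrt n .
\]
For $n/A<m\le\kappa n$, Theorem \ref{thm:finite}(2) and monotonicity give
\[
c(1-\kappa)\log n\le\kE(n,m)\le\kE(n,\lfloor n/A\rfloor)\le C\log n .
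\]
The finitely many remaining values of $n$ are covered by $1\le\kE(n,m)\le\sqrt n$.
\end{proof}

\section{Summary and outlook}\label{sec:summary}
The bound $\sqrt n$ that comes from a real-rooted variance polynomial survives, to leading order, exactly $o(\sqrt n)$ non-real zeros. As more are allowed, up to a fixed proportion of all zeros, the optimal bound falls from the elliptic order $\sqrt n$ to the Kac order $\log n$. Several questions are left open.

\emph{The borderline regimes.} When $m\asymp\sqrt n$, or when $m/n$ tends to a limit in $(0,1)$, we have found the order of $\kE(n,m)$ but not its leading constant. When $m=n-o(n)$, we do not know whether the lower bound of order $1+\frac{n-m}n\log n$ is always attained.

\emph{Other zero-free regions.} Theorem \ref{thm:finite}(3) is optimal when $\pi/\delta$ is an integer dividing $n$. We have not determined the best constant for other angles. One may also ask for the analogue of \eqref{eq:main} when all but $m$ zeros avoid a given sector.

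\section{Appendix}
\subsection{Proof of Lemma \ref{lem:strip}}
Write $I=[a,a+w]$ and $e_l(t)=\sin(l\pi(t-a)/w)$. Let $\Lambda$ be the affine function that agrees with $U_F$ at the endpoints of $I$. The function
\[
g(t,u)=\Lambda(t)-\log|F(e^{t+iu})|
\]
is superharmonic in the plane. By convexity of $U_F$, we have $g\ge h_F\ge0$ on $I\times\R$.

Let $\varphi=\sum_{l\ge1}\varphi_le_l$ be a smooth function with compact support in the interior of $I$ and with $0\le\varphi\le g(\cdot,\theta)$. The function $\sum_l\varphi_le^{-l\pi(\theta-u)/w}e_l(t)$ is harmonic in the half-strip $\{t\in I,\ u<\theta\}$ and continuous up to its boundary. It equals $\varphi$ at $u=\theta$, and it vanishes on the two sides and at infinity. By the minimum principle it is at most $g$. Put $u=0$ and integrate against $e_1$ to get
\[
e^{-\pi\theta/w}\int_I\varphi\,e_1\le\int_Ig(t,0)\,dt\le w\,g(a+w/2,0)\le Cw\,\ell_F(I).
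\]
The second inequality holds because $g(\cdot,0)$ is concave, and the third follows from \eqref{eq:chord}. Taking the supremum over $\varphi$, we may replace $\varphi$ by $g(\cdot,\theta)$. Since $e_1\ge\sin(\pi\eta)$ on $I'$ and $g\ge h_F$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:fast}}
Let $\Psi(u)=-\log\sinc^2u\in[0,\infty]$. The identity $\sum_{l\in\mathbb Z}(u+l\pi)^{-2}=\sin^{-2}u$ and an integration by parts give
\[
\int_0^\infty\frac{-\log\cos^2u}{u^2}\,du=\int_0^{\pi/2}\frac{-\log\cos^2u}{\sin^2u}\,du=\pi .
\]
Since $\sinc u=\prod_{l\ge1}\cos(2^{-l}u)$, it follows that
\[
\int_0^\infty\Psi(1/s)\,ds=\int_0^\infty\frac{\Psi(u)}{u^2}\,du=\pi\sum_{l\ge1}2^{-l}=\pi .
\]
Put $a=\pi/(1+\eta)$, and choose $A>1$ with $\int_{1/A}^A\min(A,\Psi(1/s))\,ds>a$. This integrand is continuous. Convergence of its Riemann sums gives $u_0=u_0(\eta)$ such that
\[
\sum_{1\le l\le Au}\Psi(u/l)\ge au\qquad(u\ge u_0).
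\]
Let $c_0=\inf_{u\ge1/A}\Psi(u)>0$ and $N=\lceil T/c_0\rceil$, and define
\[
f(x)=\prod_{l=1}^N\sinc^2\Big(\frac{x}{al}\Big).
\]
This is the characteristic function of a sum of independent uniform variables, with $\tau=2H_N/a\le\frac2\pi(1+\eta)\log T+C$.

Write $u=|x|/a$. If $u\ge N/A$, then $-\log f(x)\ge c_0N\ge T$. If $u_0\le u\le N/A$, then $-\log f(x)\ge au=|x|$. If $u\le u_0$, then $f(x)\le1\le Ce^{-|x|}$. \qed

\subsection{Proof of Proposition \ref{prop:conc}}
Let $v(x)=x(n-x)/n=\frac n4\sin^2\phi(x)$. We have $-b''(x)=\sum_{l\ge1}\big((x+l)^{-2}+(n-x+l)^{-2}\big)$. Comparison with integrals gives
\begin{equation}\label{eq:b}
\frac1{v(x)+1}\le\frac1{x+1}+\frac1{n-x+1}\le-b''(x)\le\frac1x+\frac1{n-x}=\frac1{v(x)} .
\end{equation}
Let $s_j$ be the maximum of the sine on $[\phi_{j-1},\phi_j]$. Then $s_j\ge c\Delta$ for all $j$, and $s_1,s_J\le\Delta$. For $1<j<J$, let $R_j$ be the ratio of $s_j$ to the minimum of the sine on the same interval. By construction, $R_j=1+o(1)$ for the parts of length about $\Delta$, and $R_j\le2+o(1)$ for the parts of length about $\Delta/10$. In both cases, for large $n$,
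\begin{equation}\label{eq:R}
R_j\le3,\qquad R_j^2(\phi_j-\phi_{j-1})\le(1+\eta)\Delta .
\end{equation}

\begin{lemma}\label{lem:binom}
Let $\bar b$ be the piecewise linear interpolant of $b$ at $k_0,\dots,k_J$, and let $0\le k\le n$.
\begin{enumerate}
\item[a.] $b(k)-\bar b(k)\le\lambda d(k)$.
\item[b.] If $1\le l\le n-1$, then $b(k)-b(l)-b'(l)(k-l)\le-\frac n{24}(\phi(k)-\phi(l))^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
a. Let $k_{j-1}\le k\le k_j$. If $1<j<J$, then \eqref{eq:b}, \eqref{eq:phi} and \eqref{eq:R} give
\[
b(k)-\bar b(k)\le\frac{2R_j^2}{ns_j^2}(k-k_{j-1})(k_j-k)
\le\frac{nR_j^2}2(\phi(k)-\phi_{j-1})(\phi_j-\phi(k))\le\lambda d(k).
\]
On $(0,k_1]$ we have $-b''(x)\le2/x$. The function $2x\log(k_1/x)$ has second derivative $-2/x$ and vanishes at both endpoints. So for $j=1$,
\[
b(k)-\bar b(k)\le2k\log\frac{k_1}k\le4\sqrt k\,\big(\sqrt{k_1}-\sqrt k\big)\le n\phi(k)(\phi_1-\phi(k))\le n\phi_1d(k)\le\lambda d(k).
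\]
The case $j=J$ is symmetric.

b. Let $v_*$ be the maximum of $v$ between $l$ and $k$. Then $v_*\ge v(l)\ge\frac12$, so \eqref{eq:b} gives $-b''\ge1/(3v_*)$ there. The left-hand side is therefore at most $-(k-l)^2/(6v_*)$. Since $v$ is concave and non-negative, it dominates a tent function of height $v_*$ on this interval. Hence
\[
\sqrt n\,|\phi(k)-\phi(l)|=\Big|\int_l^k\frac{dx}{\sqrt{v(x)}}\Big|\le\frac{2|k-l|}{\sqrt{v_*}},
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
Put $b_t(x)=b(x)+tx$ and $\sigma=ns_j/m$. The concave function $b_t$ attains its maximum in $[k_{j-1},k_j]$. So its largest value on $\{k_0,\dots,k_J\}$ is attained at some $k_*\in\{k_{j-1},k_j\}$, and $\bar b(k)+tk\le b_t(k_*)$ for every $k$. The probabilities $\Pt(X=k)$ are proportional to
\[
\omega_k=q(k)\,e^{b_t(k)-b_t(k_*)} .
\]
We shall show that
\begin{equation}\label{eq:omega}
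\omega_k\le C\Big(1+\frac{D(k)}\sigma\Big)^{-4}\quad\text{for all }k,\qquad\text{and}\qquad\sum_k\omega_k\ge c\sigma .
\end{equation}

\emph{The upper bound.} Let $u=\min(|\phi(k)-\phi_{j-1}|,|\phi(k)-\phi_j|)$. By \eqref{eq:phi} and $s_j\ge c\Delta$,
\begin{equation}\label{eq:D}
\frac{D(k)}\sigma\le\frac{n(s_j+u)u}{2\sigma}\le Cmu\Big(1+\frac u\Delta\Big).
\end{equation}
Suppose first that $u=d(k)$, so that $u\le\Delta$. Then \eqref{eq:qup} and Lemma \ref{lem:binom}a give $\omega_k\le C(1+mu)^{-4}$. The bound follows from \eqref{eq:D}.

Otherwise $k$ lies outside $[k_{j-1},k_j]$ and $u\ge c\Delta$. Say $k>k_j$; the other side is symmetric. Since $t\le t_j=-b'(k_j)$, Lemma \ref{lem:binom}b gives
\[
b_t(k)-b_t(k_*)\le b_t(k)-b_t(k_j)\le-nu^2/24 .
\]
So $\omega_k\le Ce^{-nu^2/24}$. On the other hand, \eqref{eq:D} and \eqref{eq:scales} give
\[
D(k)/\sigma\le Cmu^2/\Delta\le CL\,nu^2\le C(nu^2)^2 .
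\]
The upper bound in \eqref{eq:omega} follows in this case too.

\emph{The lower bound.} If $j\in\{1,J\}$, then $\sigma\le n\Delta/m\le1\le\omega_{k_*}$ by \eqref{eq:qlow}. Let $1<j<J$. By \eqref{eq:b}, \eqref{eq:R} and \eqref{eq:scales},
\begin{equation}\label{eq:width}
t_j-t_{j-1}\le\int_{\phi_{j-1}}^{\phi_j}\frac{2\,d\phi}{\sin\phi}\le\frac{C\Delta}{s_j}\le\frac C{L\sigma}.
\end{equation}
On $[k_{j-1},k_j]$ we have $dx/d\phi\ge ns_j/6=m\sigma/6$, so this interval has length at least $c\sigma m\Delta\ge\sigma$. It therefore contains at least $\sigma/6$ integers $k$ with $|k-k_*|\le\sigma/6$. Each of them has $d(k)\le1/m$, hence $q(k)\ge\frac12$. Each also has $b_t(k)-b_t(k_*)\ge-C/L$, by \eqref{eq:width} and because $|b_t'|\le t_j-t_{j-1}$ on $[k_{j-1},k_j]$. This proves \eqref{eq:omega}.

The function $D$ takes each value at most four times. So \eqref{eq:omega} yields
\[
\E_tD(X)^2\le\frac C\sigma\sum_{l\ge1}l^2\Big(1+\frac l\sigma\Big)^{-4}\le C\sigma\sum_{l\ge1}\Big(1+\frac l\sigma\Big)^{-2}\le C\sigma^2 .
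\]
The proposition now follows from \eqref{eq:width} when $1<j<J$, and from $\sigma\le1$ when $j\in\{1,J\}$.
\end{proof}

\end{document}
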